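# Sharp risk of Laplace kernel interpolation as a function of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel interpolation is a basic model for predictors that fit noisy data exactly. Using a nonrigorous Gaussian model of the kernel eigenfunctions, Mallinar et al. predicted in 2022 that the excess risk of the Laplace kernel interpolant in dimension $d$ tends to $\sigma^2/d$ as the sample size grows, where $\sigma^2$ is the noise variance. We determine how accurate this prediction is for the actual estimator. For a smooth regression function and any continuous positive design density on a bounded Lipschitz domain, the limiting excess risk is
$$\sigma^2\Big(\frac1d-\Big(\frac{4}{3\sqrt3}\Big)^{d+O(\log d)}\Big)$$
for all large $d$. Thus the conjectured $1/d$ law holds with an exponentially small error, yet the predicted value is strictly too large. The same result holds for Matérn kernels of smoothness $\nu$, with $2\nu/d$ in place of $1/d$. The constant $4/(3\sqrt3)$ comes from the overlap of two translates of a ball of frequencies.

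## 1 Introduction

Methods that interpolate noisy data often predict well, and the minimum-norm kernel interpolant is a standard example. In fixed dimension, fitting the noise has a cost that does not vanish with more data [18]. This paper is about the size of that cost.

The training data are i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$. We write $X,X'$ for further independent copies of $X_1$, and $\hat u(\omega)=\int u(x)e^{-2\pi i\omega\cdot x}dx$. Fix $\nu>0$ and put
$$s=d/2+\nu,\qquad \theta=2\nu/d,\qquad \kappa=4/(3\sqrt3)\approx0.77 .$$

**Assumption 1.** The law $P$ of $X$ has a density $p$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and $p$ is continuous and positive on $\overline\Omega$. The response is $Y_i=f(X_i)+\varepsilon_i$, where $\mathbb E[\varepsilon_i\mid X_i]=0$, $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2$, and $f$ lies in the Sobolev space $H^s(\mathbb R^d)$.

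**Assumption 2.** The kernel is $k(x-y)=\int S(\omega)e^{2\pi i\omega\cdot(x-y)}d\omega$, where $S$ is even, continuous and positive, and $|\omega|^{2s}S(\omega)\to1$ as $|\omega|\to\infty$.

Multiplying $k$ by a constant does not change the interpolant. Assumption 2 therefore covers every Matérn kernel with any fixed bandwidth. The Laplace kernel $e^{-|x-y|}$ has $\nu=1/2$ and $\theta=1/d$.

We measure the minimum-norm interpolant $f_n$ by its excess risk $R_n=\mathbb E[(f_n(X)-f(X))^2]$. The eigenvalues of the kernel decay like $i^{-1-\theta}$ [23]. Mallinar et al. [15] inserted such a spectrum into learning-curve formulas [5, 20] that treat the eigenfunctions as independent Gaussian variables. They obtained
$$\lim_{n\to\infty}R_n=\theta\sigma^2. \tag{1}$$
For the Laplace kernel, this says that the cost of interpolation falls like $1/d$. Real eigenfunctions in fixed dimension are neither independent nor Gaussian, and the use of the Gaussian model there has been questioned [1]. To our knowledge, even the order $1/d$ has not been proved in the literature.

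**New contributions.** For $d>6\nu$, we express the limit of $R_n$ as $\sigma^2V$, where $V$ depends only on $d$ and $\nu$. Our main result evaluates $V$. There are positive $c,C,d_0$, depending only on $\nu$, such that
$$c\,d^{-5}\kappa^d\;\le\;\theta-V\;\le\;C\,d\,\kappa^d\qquad(d\ge d_0). \tag{2}$$
In particular:

(a) We prove the $1/d$ law for the Laplace kernel, with the conjectured leading constant. It follows from an exact identity for a logarithmic version of the variance.

(b) We show that (1) is exponentially accurate in the dimension, although $n$ tends to infinity first.

(c) We show that (1) is false in every sufficiently large dimension, and we find the sign and the exact exponential rate of its error.

**Related results.** Rakhlin and Zhai [18] proved that Laplace interpolation is inconsistent in fixed odd dimension. Their result has been extended to other dimensions, kernels and norms [2, 6, 9, 25]. These lower bounds do not identify the constant. In the other direction, Barzilai and Shamir [1] gave fixed-dimensional upper bounds on the variance, which grow with $n$.

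The Gaussian formulas have been justified under concentration assumptions on the features [7, 16], and for dot-product kernels when $n$ is polynomial in $d$ [24]; see also [13]. These works do not give the limit in (1). For a different estimator, simplicial interpolation, Belkin, Hsu and Mitra [3] obtained a noise cost of $2\sigma^2/(d+2)$.

Several of our tools are classical. Adding one observation at a time is a standard approach to learning curves [21], and the local self-similarity of Matérn models is central to the theory of kriging [22]. Theorem 1 is a form of the perturbation formula for Poisson processes [12, Chapter 19], combined with scaling. Other tools are credited where they appear.

**Organization.** Section 2 introduces the posterior covariance and its local limit. Section 3 proves the $1/d$ law and its exponential accuracy. Section 4 proves the lower bound in (2). The supporting lemmas are proved in Appendix A.

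## 2 Kernel interpolation

The reproducing kernel Hilbert space of $k$ is $\mathcal H=H^s(\mathbb R^d)$, with $\|u\|_{\mathcal H}^2=\int|\hat u|^2/S$. The interpolant is linear in the responses, say $f_n(x)=\sum_{i\le n}w_{n,i}(x)Y_i$.

Let $\mathcal H_n$ be the subspace of functions that vanish at $X_1,\dots,X_n$. Its reproducing kernel $c_n$ is the posterior covariance of a Gaussian process observed at these points. Define
$$g_n(x)=c_n(x,x),\qquad r_n(x,y)^2=\frac{c_n(x,y)^2}{g_n(x)g_n(y)},\qquad Z_n(x)=\int c_n(x,y)^2\,dP(y).$$
Then $g_n(x)=\|c_n(x,\cdot)\|_{\mathcal H}^2=\sup\{u(x)^2:u\in\mathcal H_n,\ \|u\|_{\mathcal H}\le1\}$. The usual rank-one update gives
$$g_{n+1}(x)=g_n(x)\big(1-r_n(x,X_{n+1})^2\big),\qquad w_{n+1,n+1}(x)=\frac{c_n(x,X_{n+1})}{g_n(X_{n+1})}. \tag{3}$$
For a finite complex measure $\lambda$,
$$\iint c_n(x,y)\,d\bar\lambda(x)\,d\lambda(y)=\min_{w\in\mathbb C^n}\int S(\omega)\Big|\hat\lambda(\omega)-\sum_jw_je^{-2\pi i\omega\cdot X_j}\Big|^2d\omega. \tag{4}$$
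Hence $c_n$ is increasing in $S$ in the positive semidefinite order.

**The local model.** Near a test point, the rescaled sample looks like a Poisson process, and the norm looks like $[u]=(\int|\omega|^{2s}|\hat u|^2)^{1/2}$. For a locally finite set $\Pi$, define
$$G(y;\Pi)=\sup\{u(y)^2:\ u\in H^s\text{ has compact support},\ u|_\Pi=0,\ [u]\le1\}.$$
This quantity decreases when points are added, and
$$G(ay;a\Pi)=a^{2\nu}G(y;\Pi). \tag{5}$$

From now on, $\Pi$ is a Poisson process of unit intensity on $\mathbb R^d$. Put $G_y=G(y;\Pi)$, let $\bar g$ be a median of $G_0$, and define
$$U_y=\log(G_y/\bar g),\qquad \rho^2=1-\frac{G(0;\Pi\cup\{y\})}{G_0},\qquad J=-\log(1-\rho^2).$$
Thus $J$ is the decrease in $U_0$ caused by adding $y$, and $\rho^2\le\min\{J,1\}$. For a function $F$ of $(\Pi,y)$, write
$$\mathsf M[F]=\int_{\mathbb R^d}\mathbb E[F(\Pi,y)]\,dy .$$

Two facts connect this model to the sample. Let $\tilde g_n(x)=(np(x))^\theta g_n(x)$. First, by Lemma 2, $0<G_0<\infty$ almost surely, and $\tilde g_n(X)\to G_0$ in distribution and with all positive moments.

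Second, suppose $\theta<1/3$. Let $\Phi(x,x',a,b,t)$ be continuous on $\overline\Omega^2\times(0,\infty)^2\times[0,1]$, with $|\Phi|$ at most a constant times $ab(a^{-2}+b^{-2}+a^2+b^2)$. Writing $r_n=r_n(X,X')$, Lemma 4 shows that
$$n\,\mathbb E\big[r_n^2\,\Phi(X,X',\tilde g_n(X),\tilde g_n(X'),r_n^2)\big]\longrightarrow\int\mathsf M\big[\rho^2\,\Phi(x,x,G_0,G_y,\rho^2)\big]\,dP(x), \tag{6}$$
and that the limit is finite.

**Remark 1.** Since $X$ and $X'$ are exchangeable, (6) shows that the law of $(U_0,U_y,\rho^2)$ under the finite measure $\mathsf M[\rho^2\,\cdot\,]$ is symmetric in $U_0$ and $U_y$.

## 3 Main results

The risk splits into an approximation error and an estimation error:
$$R_n=\mathbb E\Big[\Big(\sum_iw_{n,i}(X)f(X_i)-f(X)\Big)^2\Big]+\sigma^2\,\mathbb E\sum_iw_{n,i}(X)^2 .$$
The first term is at most $\|f\|_{\mathcal H}^2\,\mathbb Eg_n(X)$, which tends to zero. By exchangeability and (3),
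$$\mathbb E\sum_iw_{n+1,i}(X)^2=(n+1)\,\mathbb E\big[r_n^2\,g_n(X)/g_n(X')\big].$$
Apply (6) with $\Phi=(a/b)(p(x')/p(x))^\theta$, and then use Remark 1. For $\theta<1/3$ we get
$$\lim_nR_n=\sigma^2V,\qquad V=\mathsf M[\rho^2e^{U_0-U_y}]=\mathsf M[\rho^2\cosh(U_0-U_y)]. \tag{7}$$

The next identity is the reason that $\theta$ appears in the answer.

**Theorem 1.** *Suppose $\theta<1/3$. For every Borel function $\varphi\ge0$,*
$$\mathsf M\Big[\int_{U_0-J}^{U_0}\varphi(u)\,du\Big]=\theta\,\mathbb E\varphi(U_0). \tag{8}$$
*In particular, $\mathsf M[-\log(1-\rho^2)]=\theta$.*

*Proof.* Each side integrates $\varphi$ against a measure on $\mathbb R$, so it suffices to treat continuous $\varphi$ with compact support. Let $\psi$ be a primitive of $\varphi$. Put $\ell_n=\log(\tilde g_n(X)/\bar g)$ and $\delta_n=\theta\log(1+1/n)$, and take $X'=X_{n+1}$. By (3),
$$\ell_{n+1}-\delta_n=\ell_n+\log(1-r_n^2).$$
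Therefore
$$n\,\mathbb E[\psi(\ell_{n+1})-\psi(\ell_n)]=n\,\mathbb E[\psi(\ell_{n+1})-\psi(\ell_{n+1}-\delta_n)]-n\,\mathbb E\big[\psi(\ell_n)-\psi(\ell_n+\log(1-r_n^2))\big].$$

The first term on the right tends to $\theta\,\mathbb E\varphi(U_0)$. The second tends to the left side of (8). Indeed, (6) applies to
$$\Phi=t^{-1}\big\{\psi(\log(a/\bar g))-\psi(\log(a(1-t)/\bar g))\big\},$$
which is bounded and extends continuously to $t=0$ and $t=1$.

Thus $n\,\mathbb E[\psi(\ell_{n+1})-\psi(\ell_n)]$ converges. Its limit is zero, because $\psi$ is bounded and $\sum1/n$ diverges. ∎

### 3.1 The leading term

**Theorem 2.** *Under Assumptions 1 and 2, if $\theta<1/3$, then*
$$\theta-6\theta^2\le V\le\theta+650\,\theta^3 .$$

*Proof.* We first show that $U_0$ is concentrated, using a superposition argument familiar from reliability theory [4]. The union of $j$ independent copies of $\Pi$ has the law of $j^{-1/d}\Pi$. By (5) and monotonicity,
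$$\mathbb P(G_0>j^\theta z)\le\mathbb P(G_0>z)^j,$$
and the same holds with $\ge$ inside both probabilities.

The choice $z=\bar g$ gives $\mathbb P(U_0>\theta\log j)\le2^{-j}$. The choice $z=j^{-\theta}\bar g$ gives $\mathbb P(U_0<-\theta\log j)\le1-2^{-1/j}\le1/j$. Taking $j=\lfloor e^t\rfloor$, we obtain
$$\mathbb P(|U_0|>\theta t)\le3e^{-t}\qquad(t\ge0). \tag{9}$$

By (7) and Theorem 1,
$$\theta-V=D_1-D_2,\qquad D_1=\mathsf M[J-\rho^2],\qquad D_2=\mathsf M[\rho^2(\cosh(U_0-U_y)-1)]. \tag{10}$$
Both terms are nonnegative. We have $J-\rho^2\le J^2/2$, and the integral of $|u|$ over any interval of length $J$ is at least $J^2/4$. Hence (8) and (9) give
$$D_1\le2\theta\,\mathbb E|U_0|\le6\theta^2.$$

Let $h(u)=\cosh(2u)-1=2\sinh^2u$. Convexity and Remark 1 give $D_2\le\mathsf M[\rho^2h(U_0)]$. We claim that
$$t\,h(v)\le30\int_{v-t}^vh(u)\,du\qquad(v\in\mathbb R,\ 0\le t\le1).$$
This is clear for $v\le0$. For $v>0$, at least a third of the interval satisfies $|u|\ge\max\{v/2,v-1\}$. At those points, $h(v)\le(2\cosh1)^2h(u)\le10h(u)$, which proves the claim.

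Taking $t=\rho^2\le J$ and using (8), we find
$$D_2\le30\,\theta\,\mathbb Eh(U_0). \tag{11}$$
Finally, (9) gives
$$\mathbb Eh(U_0)\le\int_0^\infty6\sinh(2u)e^{-u/\theta}du=\frac{12\theta^2}{1-4\theta^2},$$
so $D_2\le650\,\theta^3$. ∎

### 3.2 Exponential accuracy

In this subsection and in Section 4, the constants $c,C>0$ depend only on $\nu$, and $d$ is large in terms of $\nu$. Limits in $n$ are taken with $d$ fixed.

The local model depends only on $d$ and $\nu$, so we may study it through any convenient design and kernel. We use the *reference model* in which $\Omega$ is the centered ball of volume one, $p=1$, and $S(\omega)=(1+|\omega|^2)^{-s}$.

Let $B_v$ be the centered ball of **volume** $v$, and let $\tau$ be the value of $|\omega|^{-2s}$ on $\partial B_1$. Then
$$|\omega|^{-2s}=\tau v^{-1-\theta}\quad\text{on }\partial B_v. \tag{12}$$

**Theorem 3.** *Under Assumptions 1 and 2, $|V-\theta|\le C\,d\,\kappa^d$ for all $d\ge d_0(\nu)$.*

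*Proof.* The proof has three steps.

*Step 1: reduction to a fourth moment.* Put $A=\mathsf M[\rho^4]$ and $\beta=2\nu$, so that $\beta/\theta=d$. For $\theta\le1/8$, (9) gives
$$\mathbb E\big[e^{4|U_0|};\,|U_0|>\beta\big]\le Ce^{-d},\qquad \mathbb EG_0^4\le C\bar g^4. \tag{13}$$

We always have $J-\rho^2\ge\rho^4/2$. If $J\le4\beta$, we also have $J-\rho^2\le C\rho^4$. If $J>4\beta$, at least half of $[U_0-J,U_0]$ lies outside $[-\beta,\beta]$, so (8) gives
$$\mathsf M[J;\,J>4\beta]\le2\theta\,\mathbb P(|U_0|>\beta).$$
Consequently,
$$A/2\le D_1\le C(A+e^{-d}).$$

To bound $D_2$, we use the Poincaré inequality for Poisson processes [12, Theorem 18.7]. It states that every square-integrable function $W$ of $\Pi$ satisfies
$$\operatorname{Var}W\le\mathsf M\big[(W(\Pi\cup\{y\})-W(\Pi))^2\big].$$
Let $W$ be $U_0$ clipped to $[-\beta,\beta]$. Adding a point changes $W$ by at most $\min\{J,2\beta\}\le C\rho^2$. Zero is a median of $W$, so $\mathbb EW^2\le2\operatorname{Var}W\le CA$.

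Together with (13), this gives $\mathbb Eh(U_0)\le C(A+e^{-d})$. By (11), $D_2\le C\theta(A+e^{-d})$. The extra factor $\theta$ makes $D_2$ the smaller term in (10). For large $d$,
$$A/4-Ce^{-d}\le\theta-V\le C(A+e^{-d}). \tag{14}$$

*Step 2: from correlations to covariances.* For $j=1,2$, put $A_j=\mathsf M[\rho^4e^{jU_0+2U_y}]$. Where $\max\{|U_0|,|U_y|\}\le\beta+1$, the exponential weight lies between two positive constants. By Remark 1, the remaining contribution to either $A$ or $A_j$ is at most
$$2\,\mathsf M\big[\rho^2e^{4|U_0|};\,|U_0|>\beta+1\big]\le2\,\mathsf M\Big[\int_{U_0-J}^{U_0}e^{4|u|+4}\mathbf 1_{\{|u|>\beta\}}\,du\Big]\le Ce^{-d}.$$
Here we used $\rho^2\le\min\{J,1\}$, then (8) and (13). Thus
$$A\le C(A_1+e^{-d}),\qquad A_2\le C(A+e^{-d}). \tag{15}$$

*Step 3: the overlap bound.* Work in the reference model. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Put $u_x=\chi\,c_n(x,\cdot)$.

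Except on an event whose probability is exponentially small in $n$, the sample is a fine enough net of $\Omega$ for Lemma 1 to apply with $\epsilon=1$. Then, for every $x$,
$$\|u_x\|_2^2\le Z_n(x),\qquad [u_x]^2\le4g_n(x). \tag{16}$$
Lemma 5, with $N=n$, now gives
$$\int\chi(y)^4c_n(x,y)^4\,dy\le C\,d\,\kappa^d\,n\,\big(Z_n(x)^2+\tau^2n^{-2-2\theta}g_n(x)^2\big).$$

Multiply by $n^{1+3\theta}/g_n(x)$ and average over $x$ and the sample. The exceptional event is negligible, since $c_n(x,y)^4/g_n(x)\le k(0)^3$. By (6), the left side tends to $\bar g^3A_1\int\chi^4\ge\bar g^3A_1/2$.

On the right side, Lemma 3 and (13) give
$$\limsup_n n^{2+3\theta}\,\mathbb E[Z_n(X)^2/g_n(X)]\le C\bar g^3.$$
Also $n^\theta\mathbb Eg_n(X)\to\mathbb EG_0\le C\bar g$, and Lemma 6 gives $\tau\le4\,\mathbb EG_0$. Hence $A_1\le Cd\kappa^d$. Since $e^{-1}<\kappa$, the theorem follows from (14) and (15). ∎

Table 1 summarizes the picture for the Laplace kernel, including the result of the next section.

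| Source | Excess risk divided by $\sigma^2$, as $n\to\infty$ | Status |
|---|---|---|
| [6, 18] | at least a positive constant depending on $d$ | proved |
| [15] | $1/d$ | Gaussian heuristic |
| Theorem 2 | $1/d+O(d^{-2})$ | proved for $d\ge4$ |
| Theorems 3 and 4 | $1/d-\kappa^{d+O(\log d)}$ | proved for large $d$ |

*Table 1. The cost of interpolating noise with the Laplace kernel.*

## 4 Tightness of bounds

We now show that the base $\kappa$ in Theorem 3 cannot be reduced, and that the Gaussian prediction overestimates the risk. The idea is to average the posterior covariance before taking its fourth power. The average has a nonnegative radial Fourier transform, so no cancellation can occur.

**Theorem 4.** *Under Assumptions 1 and 2, $\theta-V\ge c\,d^{-5}\kappa^d$ for all $d\ge d_0(\nu)$.*

*Proof.* By (14) and (15), it suffices to show that $A_2\ge cd^{-5}\kappa^d$. We work in the reference model.

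We first bound $\bar g$ from above. Taking $\varphi(u)=2e^{2u}$ in (8) gives
$$\mathsf M[G_0^2(2\rho^2-\rho^4)]=2\theta\,\mathbb EG_0^2.$$
By (6), Remark 1 and (13),
$$\lim_nn^{1+2\theta}\,\mathbb EZ_n(X)=\mathsf M[\rho^2G_0G_y]\le\mathsf M[\rho^2G_0^2]\le C\theta\bar g^2. \tag{17}$$

For $x\in B_{1/2}$, we have $g_n(x)=u_x(x)\le\int|\hat u_x|$. Split this integral at $\partial B_n$. By (12), $\int_{B_n^c}|\omega|^{-2s}d\omega=\tau n^{-\theta}/\theta$. Whenever (16) holds, the Cauchy–Schwarz inequality therefore gives
$$g_n(x)\le\sqrt{nZ_n(x)}+2\sqrt{\tau n^{-\theta}g_n(x)/\theta}.$$
It follows that $g_n(x)\le2\sqrt{nZ_n(x)}+4\tau n^{-\theta}/\theta$.

Multiply by $n^\theta$, integrate over $B_{1/2}$, take expectations, and use (17). In the limit,
$$\bar g/4\le\mathbb EG_0/2\le C\sqrt\theta\,\bar g+2\tau/\theta .$$
For large $d$, we conclude that
$$\tau\ge c\,\theta\,\bar g. \tag{18}$$

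Next, let $\bar c_n$ be the averaged covariance of Lemma 6 and $F_n$ its Fourier transform. Put $B^*=(2/\sqrt3)B_{2n}$, a ball of volume $2n(4/3)^{d/2}$. By Jensen's inequality, Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\mathbb E\,c_n(X,X')^4\ge\int\bar c_n^{\,4}=\int(F_n*F_n)^2\ge\frac{\big(\int_{B^*}F_n*F_n\big)^2}{2n(4/3)^{d/2}}. \tag{19}$$

Suppose $\omega,\omega'\in B_{2n}$ and the cosine of their angle is at most $-1/3$. Then $\omega+\omega'\in B^*$, because $a^2+b^2-\frac23ab\le\frac43$ on $[0,1]^2$. Since $F_n$ is nonnegative and radial,
$$\int_{B^*}F_n*F_n\ge\pi_d\Big(\int_{B_{2n}}F_n\Big)^2,$$
where $\pi_d$ is the probability that two independent uniform unit vectors have inner product at most $-1/3$.

That inner product has density at least $c\sqrt d\,(1-t^2)^{(d-3)/2}$. Integrating over $[-1/3-1/d,-1/3]$ gives $\pi_d\ge cd^{-1/2}(8/9)^{d/2}$.

By Lemma 6, $\int_{B_{2n}}F_n\ge\tau n^{-\theta}/4$ for large $n$. By (6), $n^{1+4\theta}\,\mathbb Ec_n(X,X')^4\to\bar g^4A_2$. Substituting in (19) and using (18), we obtain
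$$A_2\ge c\Big(\frac\tau{\bar g}\Big)^4\frac1d\Big(\frac89\cdot\frac{\sqrt3}2\Big)^d\ge c\,\theta^4d^{-1}\kappa^d\ge c\,d^{-5}\kappa^d .\qquad∎$$

Theorems 3 and 4 together prove (2).

**Remark 2.** We have not optimized $d_0$ or the powers of $d$. We also do not know whether $V<1/d$ for the Laplace kernel in every dimension. In dimension one, the interpolant is asymptotically piecewise linear, and the constant is $2/3$ rather than $1$. The corresponding prediction in [15] for neural tangent kernels on spheres is not covered by Assumption 2.

## Appendix A. Supplementary results

In Lemmas 1, 2 and 4, constants may depend on $d$, the kernel and the design. These lemmas are used only to pass to the limit in $n$. The constants in Lemmas 3, 5 and 6 are absolute.

Write $s=m+t$, with $m$ an integer and $0\le t<1$. For an open set $O$, let $[u]_O^2$ be a constant multiple of
$$\int_O|D^mu|^2\quad(t=0),\qquad\iint_{O\times O}\frac{|D^mu(x)-D^mu(y)|^2}{|x-y|^{d+2t}}\,dx\,dy\quad(t>0),$$
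normalized so that $[u]_{\mathbb R^d}=[u]$. The first lemma is a variant of the standard bounds for functions with scattered zeros [17].

**Lemma 1.** *Let $O$ be the unit ball, let $K\ge1$, and let $\chi\in C_c^\infty(O)$ satisfy $0\le\chi\le1$. For each $\epsilon>0$ there is $\delta>0$ such that every $u\in H^s$ vanishing on a $\delta$-net of $O$ satisfies*
$$[\chi u]\le(1+\epsilon)[u]_O,\qquad\sup_{KO}|u|\le C[u].$$

*Proof.* We use the standard norm equivalence
$$\|u\|_{H^s(KO)}\le C\big([u]_{KO}+\|u\|_{L^2(O)}\big).$$
Since $s>d/2$, the space $H^s(O)$ embeds in a Hölder space of some exponent $\eta>0$. The zeros of $u$ therefore give $\|u\|_{L^2(O)}\le C\delta^\eta\|u\|_{H^s(O)}$. For small $\delta$, the case $K=1$ of the norm equivalence yields
$$\|u\|_{H^s(O)}\le C[u]_O,\qquad\|u\|_{L^2(O)}\le C\delta^\eta[u]_O.$$
The supremum bound follows by Sobolev embedding on $KO$. By interpolation, $\|u\|_{H^{s'}(O)}\le o(1)[u]_O$ as $\delta\to0$, for each $s'<s$.

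By the Leibniz rule, $D^m(\chi u)-\chi D^mu$ has $H^t(\mathbb R^d)$ norm at most $C\|u\|_{H^{s-1}(O)}\le o(1)[u]_O$. This proves the first claim when $t=0$.

For $t>0$, put $v=D^mu$. If $x,y\in O$, then
$$|\chi(x)v(x)-\chi(y)v(y)|\le|v(x)-v(y)|+C|x-y||v(y)|.$$
The last term, and the pairs with one point outside $O$, contribute at most $C\|v\|_{L^2(O)}\le o(1)[u]_O$ to the seminorm. ∎

**Lemma 2.**

*(i) For every $q>-1/\theta$, $\sup_n\mathbb E\,\tilde g_n(X)^q<\infty$.*

*(ii) Fix $x\in\Omega$ and $y\ne0$. Put $a_n=(np(x))^{-1/d}$ and $x_n=x+a_ny$. Then $0<G_0,G_y<\infty$ almost surely, and*
$$\big(\tilde g_n(x),\tilde g_n(x_n),r_n(x,x_n)^2\big)\to(G_0,G_y,\rho^2)\quad\text{in distribution}.$$

*(iii) Part (ii) remains true if $S$ is replaced by $(1-\epsilon_n)(M_n^2+|\omega|^2)^{-s}$, where $\epsilon_n\to0$ and $1\le M_n=o(n^{1/d})$.*

*Proof.* (i) Because $\Omega$ is Lipschitz, there are $K,a_0$ such that, for all $x\in\Omega$ and $a\le a_0$, some ball of radius $a$ inside $\Omega$ has its center within $Ka$ of $x$. The sample is a $\delta a$-net of this ball except with probability $Ce^{-cna^d}$.

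When it is a net, Lemma 1, rescaling, and the bound $[u]\le C\|u\|_{\mathcal H}$ give $g_n(x)\le Ca^{2\nu}$. Since $g_n\le k(0)$ always, all positive moments of $\tilde g_n(X)$ are bounded.

If no sample point is within distance $a\le1$ of $x$, a bump function of radius $a$ shows that $g_n(x)\ge ca^{2\nu}$. Hence $\mathbb P(\tilde g_n(X)\le z)\le Cz^{1/\theta}$, which bounds the negative moments.

(ii) On each bounded set, the process $\{(X_i-x)/a_n\}$ converges to $\Pi$ in total variation. We may thus couple the two so that, with probability tending to one, they agree on a ball whose radius tends to infinity.

In the rescaled coordinates, $a_n^{-2\nu}g_n$ is the posterior variance for the squared norm $\int W_n|\hat u|^2$, where $W_n(\omega)=a_n^{2s}/S(\omega/a_n)$. These weights converge pointwise to $|\omega|^{2s}$. For some $\eta_n\to0$, they satisfy
$$c|\omega|^{2s}\le W_n(\omega)\le C(1+|\omega|^2)^s,\qquad W_n(\omega)\ge(1-o(1))|\omega|^{2s}\quad(|\omega|\ge\eta_n). \tag{20}$$

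Every function admissible in the definition of $G$ vanishes on the rescaled sample with probability tending to one, and $\int W_n|\hat u|^2\to[u]^2$. Thus $G$ is an asymptotic lower bound for the rescaled variance.

Conversely, suppose $u$ vanishes on the rescaled sample and $\int W_n|\hat u|^2\le1$. By (20) and the Cauchy–Schwarz inequality, the part of $u$ with frequencies below $\eta_n$ has derivatives of order $\lceil s\rceil$ that tend uniformly to zero. The remaining part has seminorm at most $1+o(1)$. So $[u]_{RO}\le1+o(1)$ for each fixed $R$, uniformly in $u$.

Take $\chi=1$ near the origin in Lemma 1. For large $R$, the set $\Pi$ is a $\delta R$-net of $RO$ with probability as close to one as we wish. On that event, $\chi(\cdot/R)u$ has compact support, vanishes on $\Pi$, agrees with $u$ at $0$ and $y$, and has seminorm at most $1+\epsilon+o(1)$. This proves the matching upper bound.

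The same argument applies after adding the point $y$, and all three variances converge in probability under the coupling. Bump functions show that the limits are positive, and Lemma 1 shows that they are finite. Now (3) gives the convergence of $r_n^2$.

(iii) The new weights are $(1-\epsilon_n)^{-1}(a_n^2M_n^2+|\omega|^2)^s$. They have the same pointwise limit and also satisfy (20). ∎

Let $\mathcal C_n$ be the integral operator on $L^2(P)$ with kernel $c_n$. The next proof uses successive blocks of the sample, in the spirit of multilevel Monte Carlo approximation [10].

**Lemma 3.** *Let $l=\lfloor n/3\rfloor\ge1$ and $\gamma=(\mathbb E\,g_l(X)^4)^{1/4}$. Then*
$$\mathbb E\big[Z_n(X)^2/g_n(X)\big]\le\mathbb E\operatorname{tr}\mathcal C_n^3\le5\gamma^3/l^2 .$$

*Proof.* Write $\phi^j_y=c_j(y,\cdot)$ and $T=\int\phi_y^n\otimes\phi_y^n\,dP(y)$. The operator $T$ on $\mathcal H$ has the same nonzero eigenvalues as $\mathcal C_n$. Since $Z_n(x)=\langle\phi_x^n,T\phi_x^n\rangle$, we have $Z_n(x)^2\le g_n(x)\|T\phi_x^n\|^2$. Dividing by $g_n(x)$ and integrating proves the first inequality.

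Let $w\ge0$ be a function determined by the first $i$ sample points. Define
$$L_y=w(y)\,\phi_y^i\otimes\phi_y^i,\qquad \Delta_t=\int L_y\,dP(y)-L_{X_t},\qquad\Delta=\frac1l\sum_{t=i+1}^{i+l}\Delta_t .$$
For $j\ge i+l$, the projection $Q_j$ onto $\mathcal H_j$ annihilates each $\phi^i_{X_t}$ in this sum. Hence
$$\int w(y)\,\phi^j_y\otimes\phi^j_y\,dP(y)=Q_j\Delta Q_j .$$
Given the first $i$ points, the $\Delta_t$ are i.i.d. and centered, so $\mathbb E\operatorname{tr}\Delta^2\le\mathbb E[w(X)^2g_i(X)^2]/l$. Multiplication by projections does not increase Schatten norms. We use these facts three times.

With $(i,j,w)=(l,n,1)$, we get $\mathbb E\operatorname{tr}T^2\le\gamma^2/l$.

With $(i,j,w)=(l,2l,g_l)$, the operator $N=\int g_l(y)\,\phi^{2l}_y\otimes\phi^{2l}_y\,dP(y)$ satisfies $\mathbb E\operatorname{tr}N^2\le\gamma^4/l$.

Finally, take $(i,j,w)=(2l,n,1)$. The conditional mean of $\Delta_t^2$ is at most $N$, since $g_{2l}\le g_l$. Also $\mathbb E\operatorname{tr}\Delta_t^4\le16\gamma^4$. In the expansion of $\mathbb E\operatorname{tr}\Delta^4$, only the diagonal terms and the three pairings survive. Using $\operatorname{tr}(\Delta_t\Delta_{t'}\Delta_t\Delta_{t'})\le\operatorname{tr}(\Delta_t^2\Delta_{t'}^2)$, we obtain
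$$\mathbb E\operatorname{tr}T^4\le l^{-4}\big(16l\gamma^4+3l^2\,\mathbb E\operatorname{tr}N^2\big)\le19\gamma^4/l^3 .$$
The result follows from $\mathbb E\operatorname{tr}T^3\le(\mathbb E\operatorname{tr}T^2\cdot\mathbb E\operatorname{tr}T^4)^{1/2}$. ∎

**Lemma 4.** *If $\theta<1/3$, then (6) holds and its limit is finite.*

*Proof.* Let $\mu_n$ be the measure with density $n^{1+2\theta}c_n(X,X')^2$ with respect to the underlying probability. By the Cauchy–Schwarz inequality and Lemmas 2 and 3,
$$\int\tilde g_n(X)^q\,d\mu_n\le C\Big(n^{2+3\theta}\,\mathbb E\frac{Z_n(X)^2}{g_n(X)}\Big)^{1/2}\big(\mathbb E\,\tilde g_n(X)^{2q+1}\big)^{1/2}\le C \tag{21}$$
whenever $2q+1>-1/\theta$. The same holds for $X'$. Since $\theta<1/3$, this range includes some $q<-2$.

We next show that distant pairs are negligible:
$$\lim_{R\to\infty}\limsup_n\mu_n\big(|X-X'|>Rn^{-1/d}\big)=0. \tag{22}$$
We conjugate by a slowly varying exponential, as in the Combes–Thomas method [8]. Let $\xi_n=o(n^{1/d})$. Choose $M_n\to\infty$ with $|\xi_n|=o(M_n)$ and $M_n=o(n^{1/d})$. By Assumption 2, there is $\epsilon_n\to0$ such that, for all $\omega$,
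$$\min\{S(\omega),S(\omega+\xi_n)\}\ge(1-\epsilon_n)(M_n^2+|\omega|^2)^{-s}.$$

Let $\mathcal C_n'$ be the posterior covariance operator for the spectral density on the right. Let $\mathcal C_n''$ be the one for $S(\cdot+\xi_n)$. The latter has kernel $e^{-2\pi i\xi_n\cdot(x-y)}c_n(x,y)$, so it is unitarily equivalent to $\mathcal C_n$.

By (4), both $\mathcal C_n-\mathcal C_n'$ and $\mathcal C_n''-\mathcal C_n'$ are positive semidefinite. They have the same trace, whose expectation is $o(n^{-\theta})$. Indeed, by Lemma 2, the two rescaled posterior variances have the same limit law, and the larger is uniformly integrable.

If $E$ is either difference, then $\operatorname{tr}E^2\le(\operatorname{tr}E\cdot\operatorname{tr}\mathcal C_n^3)^{1/2}$. Lemma 3 therefore gives $\mathbb E\operatorname{tr}(\mathcal C_n-\mathcal C_n'')^2=o(n^{-1-2\theta})$. Equivalently,
$$\int\big(1-\cos(2\pi\xi_n\cdot(X-X'))\big)\,d\mu_n\to0 .$$

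The sequence $\xi_n$ was arbitrary. So, for any $R_n\to\infty$, the convergence is uniform over $|\xi|\le n^{1/d}/R_n$. The average of the integrand over this ball is bounded below by a positive constant when $|X-X'|>R_nn^{-1/d}$. This proves (22).

Now suppose that $\Phi$ has compact support in $(a,b)$, and restrict the left side of (6) to $|X'-X|\le R(np(X))^{-1/d}$. Substitute $x'=x+(np(x))^{-1/d}y$, so that $np(x')\,dx'=(p(x')/p(x))\,dy$. Lemma 2(ii) and bounded convergence give (6) with the $y$-integral restricted to $|y|\le R$.

It remains to remove the two restrictions. For general $\Phi$, the left side of (6) is the $\mu_n$-integral of a function bounded by $C(a^{-2}+b^{-2}+a^2+b^2)$, where $a=\tilde g_n(X)$ and $b=\tilde g_n(X')$. By (21), this function is bounded in $L^{1+\epsilon}(\mu_n)$ for some $\epsilon>0$.

Hölder's inequality, (21) and (22) show that the distant pairs, and the pairs with $(a,b)\notin[1/K,K]^2$, contribute arbitrarily little for large $R$ and $K$. Monotone convergence applied to $|\Phi|$ shows that the right side of (6) converges absolutely. Letting $R,K\to\infty$ completes the proof. ∎

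The constant $\kappa$ enters through the next lemma. The quantity $\mathcal E_d$ in its proof is the additive energy of a ball; see [19].

**Lemma 5.** *There is an absolute constant $C$ such that, for all $u\in H^s$ and $N>0$,*
$$\|u\|_4^4\le C\,d\,\kappa^d\,N\big(\|u\|_2^2+\tau N^{-1-\theta}[u]^2\big)^2 .$$

*Proof.* Put $\mathcal E_d=\int\operatorname{vol}(B_1\cap(B_1+\xi))^2\,d\xi$. If $|\xi|$ is $t$ times the radius of $B_1$, the intersection lies in a ball of volume $(1-t^2/4)^{d/2}$. The maximum of $t(1-t^2/4)$ on $[0,2]$ is $\kappa$. Therefore
$$\mathcal E_d\le\int_0^2d\,t^{d-1}(1-t^2/4)^d\,dt\le2d\kappa^{d-1}\le3d\kappa^d .$$
By Plancherel's theorem and scaling, the inverse Fourier transform of $\mathbf 1_{B_v}$ has $L^4$ norm $\mathcal E_d^{1/4}v^{3/4}$.

Suppose first that $\hat u$ is supported in $B_N$. The Riesz rearrangement inequality [14, Theorem 3.7] states that, for nonnegative functions, $\iint f_1(x)f_2(y)f_3(x+y)\,dx\,dy$ does not decrease under symmetric decreasing rearrangement. Since $\|u\|_4^2=\|\hat u*\hat u\|_2$, duality shows that replacing $\hat u$ by the rearrangement of $|\hat u|$ cannot decrease $\|u\|_4$.

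Let $\zeta(v)$ be the value of this rearrangement on $\partial B_v$. Write the rearrangement as a mixture of indicators of balls. The Minkowski and Cauchy–Schwarz inequalities give
$$\|u\|_4\le\tfrac34\mathcal E_d^{1/4}\int_0^N\zeta(v)v^{-1/4}\,dv\le2(\mathcal E_dN)^{1/4}\|u\|_2. \tag{23}$$

In general, write $u=\sum_{j\ge0}u_j$, where $\hat u_0$ is supported in $B_N$ and $\hat u_j$ in $B_{2^jN}\setminus B_{2^{j-1}N}$. By (12), $\|u_j\|_2^2\le2^{1-j}\tau N^{-1-\theta}[u]^2$ for $j\ge1$. Apply (23) to each $u_j$ with $2^jN$ in place of $N$. The resulting bounds decay like $2^{-j/4}$, and summing them proves the lemma. ∎

The last lemma is a dimension count of the kind used by Landau [11].

**Lemma 6.** *In the reference model, suppose $\theta<1$, and define*
$$\bar c_n(z)=\mathbb E\int c_n(x+z,x)\,\mathbf 1_\Omega(x)\mathbf 1_\Omega(x+z)\,dx .$$
*Its Fourier transform $F_n$ is nonnegative and radial. For large $n$,*
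$$\mathbb Eg_n(X)=\int F_n\ge\int_{B_{2n}}F_n\ge\tau n^{-\theta}/4 .$$

*Proof.* We have
$$F_n(\omega)=\mathbb E\iint_{\Omega^2}c_n(x,y)e^{-2\pi i\omega\cdot(x-y)}\,dx\,dy.$$
This is nonnegative because $c_n$ is positive semidefinite. It is radial because the reference model is invariant under orthogonal maps. Since $\bar c_n$ is continuous with compact support, Fourier inversion gives $\int F_n=\bar c_n(0)=\mathbb Eg_n(X)$.

Let $\lambda$ be the minimum of $S$ on $B_{2n}$, so that $\lambda\sim\tau(2n)^{-1-\theta}$. Let $b$ be the inverse Fourier transform of $\mathbf 1_{B_{2n}}$. By (4), $c_n$ dominates the posterior covariance for the spectral density $\lambda\mathbf 1_{B_{2n}}$. That covariance is
$$\lambda\Big(b(x-y)-\sum_je_j(x)e_j(y)\Big),$$
where the $e_j$ form an $L^2(\mathbb R^d)$-orthonormal basis of the span of $b(\cdot-X_1),\dots,b(\cdot-X_n)$.

By Plancherel's theorem, $\iint_{\Omega^2}e_j(x)b(x-y)e_j(y)\,dx\,dy\le1$ for each $j$. Hence
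$$\int_{B_{2n}}F_n\ge\lambda\Big(\iint_{\Omega^2}b(x-y)^2\,dx\,dy-n\Big).$$
The function $b^2/(2n)$ is an approximate identity, so the double integral is $2n-o(n)$. The right side is therefore $(1+o(1))2^{-1-\theta}\tau n^{-\theta}$, and $2^{-1-\theta}>1/4$. ∎

## References

[1] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.

[2] D. Beaglehole, M. Belkin, and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 2023.

[3] M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.

[4] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.*, 1966.

[5] B. Bordelon, A. Canatar, and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

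[6] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

[7] C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[8] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[9] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[10] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.

[11] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 1967.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] T. Liang, A. Rakhlin, and X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.

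[14] E. H. Lieb and M. Loss. *Analysis*, 2nd edition. American Mathematical Society, 2001.

[15] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.

[16] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

[17] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

[18] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[19] X. Shao. Large values of the additive energy in $\mathbb R^d$ and $\mathbb Z^d$. *Math. Proc. Cambridge Philos. Soc.*, 2014.

[20] J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023.

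[21] P. Sollich and A. Halees. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Comput.*, 2002.

[22] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[23] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 1963.

[24] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*, 2022.

[25] Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617, 2025.
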